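\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\LC{\mathcal{L}}
\def\TC{\mathcal{T}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\al{\alpha}
\def\be{\beta}
\def\pa{\partial}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\ka{\varkappa}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\Si}{\Sigma}
\newcommand{\Om}{\Omega}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Zero-sum games of pressure on a population with mutations:
generic limits of the values on all time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study two major players (principals) with opposite interests who exert pressure on $N$ small players.
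The small players switch between finitely many strategies, for instance by imitation with mutations.
The switching rates are continuous and bounded away from zero, and one of the principals may in addition change each of them by at most $|\de|$.
Nothing is assumed about the attractors or the controllability of the kinetic equation.
We allow any horizon $\TC_N\to\infty$ with $N^{-1}\log \TC_N\to\ga\in[0,\infty]$.
For each $\ga$ and each limiting initial state we prove that, for all but countably many $\de$,
the discounted and the time-averaged values converge to a common limit as $N\to\infty$.
The limit is given by a deterministic variational formula involving three Hamiltonians,
and each principal can secure it, up to an arbitrarily small error, with probability tending to one.
The main tool is a comparison principle for a two-phase Hamilton--Jacobi problem describing exponentially large gains and losses.
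Examples show that the limit can vary continuously with $\ga$ and that convergence can fail at an exceptional $\de$.
\end{abstract}

\section{Introduction}

\subsection{Aims and content of the study}

Kolokoltsov \cite{Ko17} introduced a class of games in which a principal exerts pressure on $N$ small players
who copy each other's more profitable strategies.
He proved that, for a fixed horizon or a fixed discount factor, the optimal payoff of the principal converges
to the value of a control problem for the kinetic equation.
He also asked what the turnpikes of this deterministic problem mean for the $N$-player process,
which behavior is selected in the long run when the players mutate, and how to treat several principals.
These questions lead to a common one: is there a law of large numbers for the value when the horizon grows with the population?

The kinetic equation alone cannot answer it. Over a time $e^{\ga N}$ the population makes transitions that this equation forbids,
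and the principals compete for influence over their probabilities.

We answer the question for two principals with opposite interests, a single principal being a special case.
We assume finitely many strategies and continuous switching rates bounded away from zero.
A parameter $\de$ measures the net ability of the principals to interfere directly with these rates.
For horizons with $N^{-1}\log\TC_N\to\ga\in[0,\infty]$ and initial states converging to $x^0$,
we define a deterministic number $\Ga_\de(\ga,x^0)$, nondecreasing in $\de$.
Theorem \ref{thmain} states that all limit points of the $N$-player values lie between its left and right limits in $\de$.
Thus the values converge for all $\de$ outside a countable set, which depends on $\ga$ and $x^0$.
Outside the corresponding countable sets, all subexponential horizons give the same answer as letting first $N$ and then the horizon tend to infinity,
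and the long-run average values converge too, possibly to a different number.
For a prescribed $\de$, such as $\de=0$, convergence can fail.

Section \ref{secmain} contains the model, the formula for $\Ga_\de$, the main theorem and two examples.
Section \ref{sectwo} proves the comparison principle.
Section \ref{secladders} uses it to pass from the $N$-player games to the limiting problem and back.
Notations and auxiliary estimates are collected in the Appendix.

Three problems are not treated here:
(1) imitation without mutations, where strategies die out;
(2) an efficient way to compute $\Ga_\de$ for many strategies;
(3) principals whose interests are not opposite.

\subsection{Related work on long-run limits}

Laws of large numbers on a fixed horizon were obtained for one controller in \cite{GGB}, \cite{Ko17},
and for competing controllers in \cite{Ko12}, \cite{Av}.
Turnpikes of the limiting deterministic problem are discussed in Section 3.5 of \cite{KM}.

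Without control, exponentially long times are the subject of the Freidlin--Wentzell theory \cite{FW},
whose ideas entered evolutionary games in \cite{KMR}, \cite{BW} and many other papers.
Its standard form assumes finitely many recurrent classes of the limiting flow; see \cite{Pu} for locally finite sets of equilibria.
The ladders used below play the part of its hierarchy of cycles.
Control of a single rare exit leads to differential games, see \cite{DK}, \cite{ADS}.
The paper \cite{ABB} finds the small noise limit of an ergodic problem with one controller and expensive control,
for a flow whose nonwandering set consists of finitely many hyperbolic equilibria.

For zero-sum games even the existence of a long-run limit is delicate.
It holds for finite stochastic games \cite{BK} and for differential games with suitable ergodicity properties \cite{AB}.
It can fail for compact action sets \cite{Vi} and for nonconvex Hamilton--Jacobi equations \cite{Zi}.
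We know of no earlier general convergence theorem for two competing principals on exponentially long horizons.

Several of our tools are borrowed: the logarithmic transformation \cite{EI}, half-relaxed limits \cite{BP}, \cite{BS},
the one-sided penalty on the simplex of Kraaij \cite{Kr}, and the idea of following a guide \cite{KS}.
Discarding countably many values of a control range by monotonicity is familiar from \cite{CK}.
Recording a large number by its sign and its exponent is the idea of the symmetrized max-plus algebra \cite{BCOQ}.
The new ingredients are the comparison principle for signed exponents and the reduction of the long game to finitely many problems on a bounded time interval.

\subsection{Informal description of the model}

Think of a regulator and a sponsor of resistance who act on the same population.
Each can change the profitability of the available strategies. The small players imitate successful neighbors and occasionally experiment.
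The principals watch the distribution of strategies and revise their actions continuously.

Suppose a certain fluctuation would carry the population into a state where it stays for an exponentially long time.
Then the stake attached to this fluctuation is exponentially large, and it can outweigh its small probability.
Measured from the current position, the continuation payoff of the first principal therefore has three regimes.
Where it is of order $e^{Nu}$, she promotes rare events and her opponent suppresses them.
Where it is of order $-e^{Nv}$, the roles are reversed. Where it is of order one, they compete for the running payoff.
The first two regimes can be adjacent, and along their common boundary the larger exponent wins.
To secure a payoff rate, the first principal needs a finite ranking of regions of the state space, with stakes between consecutive ranks,
that she can defend during one period of fixed length. We call such a ranking a ladder.

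\section{Two forward-looking principals}
\label{secmain}

\subsection{The setting}

Let $\Si$ be the simplex of probability vectors in $\R^d$, $d\ge2$, and $\Si_N=\Si\cap\Z^d/N$.
Principals I and II choose actions $b$ and $c$ from compact metric spaces.
When the distribution of strategies is $x\in\Si_N$, each small player using $i$ switches to $j\ne i$ at rate $r_{ij}(x,b,c)$,
and II pays I at rate $B(x,b,c)$. Throughout the paper we assume that
\begin{equation}
\label{eqA}
r_{ij} \text{ and } B \text{ are continuous}, \qquad r_{ij}\ge\mu>0, \qquad 0\le B\le1.
\end{equation}
The last condition is a normalization. The imitation rule of \cite{Ko17}, with mutations added, corresponds to
\begin{equation}
\label{eqimit}
r_{ij}(x,b,c)=\ka x_j\,[R_j(x,b,c)-R_i(x,b,c)]_++\mu .
\end{equation}

Let $\de\in(-\mu,\mu)$. If $\de>0$, principal I may also add to each $r_{ij}$ any number from $[-\de,\de]$.
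If $\de<0$, principal II has this right, with the bound $|\de|$.
The principals observe the history of the state and use mixed actions, over which the rates and the payoff are averaged.

For an array $Z=(Z_{ij})_{i\ne j}$ put
\[
\Psi_\de(x,Z)=\val_{b,c}\Big\{B(x,b,c)+\sum_{i\ne j} r_{ij}(x,b,c)Z_{ij}\Big\}+\de\|Z\|,
\qquad \|Z\|=\sum_{i\neq j}|Z_{ij}|,
\]
where $\val$ is the value in mixed actions, with I maximizing. Let $\Psi^\infty_\de$ be the same expression with $B=0$.
The Shapley generator acts on functions on $\Si_N$ by
\[
\LC_\de F(x)=\Psi_\de(x,DF(x)), \qquad (DF(x))_{ij}=Nx_i\Big[F\Big(x+\frac{e_j-e_i}{N}\Big)-F(x)\Big],
\]
where the entries with $x_i=0$ vanish.
By standard dynamic programming, the value of the game of duration $t$ with integrated running payoff and terminal payoff $F(0,\cdot)$ solves
\begin{equation}
\label{eqevol}
\pa_tF=\LC_\de F .
\end{equation}
The normalized value with discount rate $\la$ is $\la h$, where $\la h=\LC_\de h$.
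In both cases the optimal actions in $\Psi_\de$ give optimal Markov strategies.

We consider horizons and initial states $x_N\in\Si_N$ such that
\begin{equation}
\label{eqscale}
\TC_N\to\infty, \qquad N^{-1}\log\TC_N\to\ga\in[0,\infty], \qquad x_N\to x^0,
\end{equation}
and either of the payoffs
\begin{equation}
\label{eqpay}
J_N=\frac1{\TC_N}\int_0^\infty e^{-t/\TC_N}B\,dt, \qquad J_N=\frac1{\TC_N}\int_0^{\TC_N}B\,dt .
\end{equation}
We write $V_{N,\de}(\TC_N,x_N)$ for the value of the game with payoff $\E J_N$.

Exchanging the principals and replacing $B$ by $1-B$ gives a game of the same class, with parameter $-\de$
and with $1-\Psi_\de(x,-Z)$ in place of $\Psi_\de(x,Z)$. We call it the exchanged game.

\subsection{The limiting problem}

Substituting $F=e^{Nu}$, $F=-e^{Nv}$ and $F=f$ in \eqref{eqevol} leads to the three Hamiltonians
\begin{align*}
H^+_\de(x,p)&=\Psi^\infty_\de\big(x,(x_i(e^{p_j-p_i}-1))\big),\\
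H^-_\de(x,p)&=-\Psi^\infty_\de\big(x,(x_i(1-e^{p_j-p_i}))\big),\\
H^0_\de(x,p)&=\Psi_\de\big(x,(x_i(p_j-p_i))\big).
\end{align*}
The last one belongs to the differential game for the kinetic equation.
In the exchanged game $H^+_\de$ and $H^-_\de$ change places.

Let $T>0$ and $\Om=[0,T]\times\Si$. We say that $z_n=(t_n,y_n)$ \emph{approaches $z=(t,x)$ from the past} if
$t_n<t$, $t_n\to t$ and $|y_n-x|\log(t-t_n)\to0$.
A pair of bounded functions $u,v:\Om\to[0,\infty)$ is a \emph{two-phase subsolution} for $(H,H')$ if the following conditions hold.

\begin{itemize}
\item[(S1)] $u$ is upper semicontinuous, $v$ is lower semicontinuous, and $uv=0$.
\item[(S2)] In the viscosity sense, $\pa_tu\le H(x,\nabla u)$ on $\{u>0\}$ and $\pa_tv\ge H'(x,\nabla v)$ on $\{v>0\}$.
\item[(S3)] If $z=(t,x)$, $t>0$ and $u(z)>0$, then some sequence $z_n$ with $u(z_n)\ge u(z)$ approaches $z$ from the past.
\item[(S4)] If $z_n$ approaches $z$ from the past and $v(z_n)\ge s>u(z)$ for all $n$, then $v(z)\ge s$.
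\end{itemize}

Condition (S3) says that a large gain cannot appear from nothing.
Condition (S4) says that a large loss can be cancelled only by a gain of at least the same order.

A \emph{profile} for $\de$ is a triple $(u,v,f)$, where $(u,v)$ is a two-phase subsolution for $(H^+_\de,H^-_\de)$,
and $f:\Om\to[-\infty,\infty)$ is upper semicontinuous, equals $-\infty$ on $\{v>0\}$,
and satisfies $\pa_tf\le H^0_\de(x,\nabla f)$ outside the closure of $\{u>0\}$.

A \emph{ladder} consists of a period $T>0$, relatively open sets $O_1,\dots,O_{m+1}$ covering $\Si$,
real numbers $a_1\ge\dots\ge a_{m+1}$ and exponents $w_1,\dots,w_m\in[0,\infty)$.
Informally, $O_k$ is better for I than $O_{k+1}$ by $e^{Nw_k}$ if $w_k>0$, and by $a_k-a_{k+1}$ if $w_k=0$.
Put $w_{kl}=\max(w_k,\dots,w_{l-1})$ for $k<l$, and $w_{kl}=0$ for $k\ge l$.

The ladder is \emph{adapted} to $(\ga,x^0)$ if
\[
x^0\in O_1\cup\dots\cup O_m,\qquad w_1,\dots,w_{m-1}\le\ga,
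\]
and either $w_m>\ga$ or $O_{m+1}=\emptyset$.
It \emph{supports} a number $g$ for $\de$ if for each $k\le m$ there is a profile for $\de$ such that
\begin{gather}
\label{eqinit}
u(0,x)\le w_{lk},\quad v(0,x)\ge w_{kl},\quad f(0,x)\le a_l-a_k \qquad (x\in O_l,\ l\le m+1),\\
\label{eqterm}
f(T,x)\ge gT\qquad (x\in O_k).
\end{gather}
Finally, we set
\[
\Ga_\de(\ga,x^0)=\sup\{g:\ \text{some ladder adapted to }(\ga,x^0)\text{ supports } g \text{ for }\de\}.
\]
This definition does not involve $N$, and it involves the game only through $H^+_\de$, $H^-_\de$ and $H^0_\de$.
As $\de$ grows, $H^+_\de$ and $H^0_\de$ increase and $H^-_\de$ decreases. Hence $\Ga_\de$ is nondecreasing in $\de$.
We denote its one-sided limits by $\Ga_{\de-}$ and $\Ga_{\de+}$.

\subsection{Convergence of the values}

\begin{theorem}
\label{thmain}
Assume \eqref{eqA} and \eqref{eqscale}, let $\de\in(-\mu,\mu)$, and let $J_N$ be either of the payoffs \eqref{eqpay}.

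(i) For every $\ep>0$, principal I has Markov strategies ensuring that
$J_N\ge\Ga_{\de-}(\ga,x^0)-\ep$ with probability tending to one, uniformly over the strategies of II.
Principal II can ensure $J_N\le\Ga_{\de+}(\ga,x^0)+\ep$ in the same sense.

(ii) All limit points of $V_{N,\de}(\TC_N,x_N)$ lie in $[\Ga_{\de-}(\ga,x^0),\Ga_{\de+}(\ga,x^0)]$. In particular,
\[
\lim_{N\to\infty}V_{N,\de}(\TC_N,x_N)=\Ga_\de(\ga,x^0)
\]
for all $\de$ outside the countable set $E(\ga,x^0)$ of jumps of $\de\mapsto\Ga_\de(\ga,x^0)$.
\end{theorem}

\begin{remark}
For $\de\notin E(\ga,x^0)$ the limit is unaffected by perturbations of $r_{ij}$ and $B$ that vanish uniformly as $N\to\infty$,
however slowly. Indeed, for each $\ep>0$ the perturbed generator eventually lies between $\LC_{\de-\ep}-\ep$ and $\LC_{\de+\ep}+\ep$.
\end{remark}

\begin{proof}
We use two results of Section \ref{secladders}, both valid for any pair $\de<\de'$.
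By Theorem \ref{thextract}, the upper limit of the discounted values for $\de$ is at most $\Ga_{\de'}$.
By Theorem \ref{threalize}, in the game with parameter $\de'$ principal I can secure any number below $\Ga_\de$ with probability tending to one.
The second result gives the assertion about I.

Let $\tilde\Ga$ refer to the exchanged game, and take $\de<\de_1<\de_2<\de_3$.
The first result, applied to the discounted values of both games, gives
\[
\tilde\Ga_{-\de_1}\ge\limsup_N(1-V_{N,\de_2})\ge1-\Ga_{\de_3}.
\]
Since $-\de>-\de_1$, the second result shows that II can keep $J_N$ below any number exceeding $\Ga_{\de_3}$.
Letting $\de_3\downarrow\de$ proves (i). Statement (ii) follows because $0\le J_N\le1$.
\end{proof}

The two extreme values of $\ga$ correspond to the two orders of taking limits.

\begin{theorem}
\label{thends}
Assume \eqref{eqA} and let $x_N\to x^0$.

(i) If $\de\notin E(0,x^0)$, then $\liminf_NV_{N,\de}(\TC,x_N)$ and $\limsup_NV_{N,\de}(\TC,x_N)$ both tend to $\Ga_\de(0,x^0)$ as $\TC\to\infty$.

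(ii) The long-run average value $g_{N,\de}=\lim_{\TC\to\infty}V_{N,\de}(\TC,x)$ exists and does not depend on $x$.
If $\de\notin E(\infty,x^0)$, then $g_{N,\de}\to\Ga_\de(\infty,x^0)$.
\end{theorem}

\begin{proof}
(i) Otherwise there are $\TC^{(n)}\to\infty$ and increasing $N_n$ with $\log\TC^{(n)}=o(N_n)$
along which the values stay away from $\Ga_\de(0,x^0)$.
Setting $\TC_N=\TC^{(n)}$ for $N_n\le N<N_{n+1}$ contradicts Theorem \ref{thmain}.

(ii) By Lemma \ref{lemspeed}(i), we can let $\la\to0$ along a subsequence to get a solution of $\LC_\de h=g_{N,\de}$ with $0\le h\le e^{CN}$.
The stationary strategies attached to it show that $|V_{N,\de}(\TC,x)-g_{N,\de}|\le e^{CN}/\TC$.
Now apply Theorem \ref{thmain} with $\TC_N=e^{N^2}$.
\end{proof}

\subsection{Basic examples}

Let $d=2$ and $\de=0$, and identify the state with the share $x\in[0,1]$ of resisting players.
It moves up and down by $1/N$ at the rates $Nq_+$ and $Nq_-$, where $q_+=(1-x)r_{12}$ and $q_-=xr_{21}$.

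In the first example $b\in[0,1]$ is the pressure on resistance and $c\in[0,1]$ is the support for it.
Thus $q_+$ is nonincreasing in $b$ and nondecreasing in $c$, and $q_-$ behaves in the opposite way.
Put $\sigma(x)=\log(q_-/q_+)(x,1,1)$. Suppose there are $0<y_1<y_2<y_3<1$ such that:

\begin{itemize}
\item $\sigma<0$ on $(0,y_1)\cup(y_2,y_3)$, and $\sigma>0$ on $(y_1,y_2)\cup(y_3,1)$;
\item $q_+(x,0,0)>q_-(x,0,0)$ on $[0,y_2]$, and $\Delta:=\int_{y_2}^{y_3}|\sigma|<\int_{y_1}^{y_2}\sigma$;
\item $B=B(x)$ is increasing on $[0,y_2]$, and $B\le B(y_1)$ on $[y_3,1]$.
\end{itemize}

Here I profits from tolerating resistance, say through fines, up to the tipping point $y_2$, beyond which she loses control.

\begin{theorem}
Under these assumptions and \eqref{eqscale} with $x^0<y_1$, the discounted values converge to $B(y(\ga))$, where $y(\ga)\in(y_1,y_2]$ is defined by
\[
\int_{y(\ga)}^{y_2}\sigma(x)\,dx=\min(\ga,\Delta).
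\]
\end{theorem}

\begin{proof}
A stationary strategy has a stationary best reply, so it suffices to consider stationary pairs.
Let $\la=1/\TC_N$, let $\pi$ be the normalized discounted occupation measure, and put $K=\pi q_-$. The balance of fluxes gives
\begin{equation}
\label{eqflux}
K(x+1/N)=K(x)\,\frac{q_+(x)}{q_-(x)}-\frac{\la}{N}\,\pi((x,1]),\qquad x\ge y_1 .
\end{equation}
Also $\sum\pi(q_+-q_-)\phi'\to0$ for smooth $\phi$. Hence no mass accumulates inside an interval on which $q_+-q_-$ has a positive lower bound.

Fix $y\in(y_1,y(\ga))$, and let I play $b=0$ below $y$ and $b=1$ from $y$ upwards. No mass accumulates in $[0,y)$.
Above $y$ we have $q_+/q_-\le e^{-\sigma}$, so \eqref{eqflux} gives $\pi(x)\le\exp(-N\int_y^x\sigma+o(N))$.
If $\int_y^{y_2}\sigma>\Delta$, this excludes accumulation in $(y,1]$.
Otherwise $\int_y^{y_2}\sigma>\ga$. Then the bound excludes accumulation in $(y,y_2]$, and \eqref{eqflux} near $y_2$ gives $\pi((y_2,1])\to0$.
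In both cases the payoff tends to $B(y)$.

Now let II play $c=1$, so that $q_+/q_-\ge e^{-\sigma}$ and no mass accumulates in $(y_2,y_3)$.
Suppose mass accumulates at some $y\in(y(\ga),y_2]$. Along a subsequence, $K\ge e^{-o(N)}$ at some points tending to $y$.
Since $\int_y^{y_2}\sigma<\ga$, the last term of \eqref{eqflux} is negligible when we iterate up to $y_3$.
Near $y_3$ we obtain $K\ge\exp(N(\Delta-\int_y^{y_2}\sigma)-o(N))\to\infty$, which is impossible.
So the limiting payoff is at most $B(y(\ga))$.
\end{proof}

Thus for $\ga>0$ the principal keeps a distance from the tipping point that does not vanish as $N\to\infty$.

The second example shows that the exceptional set is needed.
Take no controls and Lipschitz rates, and let $U'=\log(q_-/q_+)$.
On compact subsets of $(0,1)$ the invariant law is proportional to $e^{-NU}$ up to bounded factors.
Choose the rates so that $U$ has exactly two global minima $y_1,y_2\in(0,1)$ and, for small $s$,
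\[
U'(y_1+s)=s|s|^{2+\sin\log\log(1/|s|)},\qquad U'(y_2+s)=s^3 .
\]
The weight of each well is comparable to the distance at which $N(U-\min U)$ reaches $1$.
For the second well this is of order $N^{-1/4}$.
For the first it is $N^{-1/3+o(1)}$ along one subsequence and $N^{-1/5+o(1)}$ along another.
If $B(y_1)\ne B(y_2)$, the long-run average values $g_{N,0}$ have no limit.

\section{Exponentially large gains and losses}
\label{sectwo}

\subsection{The two-phase comparison principle}

\begin{theorem}
\label{thcomp}
Let $\de<\de'$. Let $(u,v)$ be a two-phase subsolution for $(H^+_\de,H^-_\de)$,
and $(\tilde u,\tilde v)$ a two-phase subsolution for $(H^-_{\de'},H^+_{\de'})$.
Suppose that for some $\ep>0$, at $t=0$,
\[
\tilde v\ge u+\ep\ \text{ where } u>0,\qquad v\ge\tilde u+\ep\ \text{ where }\tilde u>0 .
\]
Then $u\le\tilde v$ and $\tilde u\le v$ on $\Om$.
\end{theorem}

\begin{proof}
Take $\theta>0$ with $\theta(1+T)\le\ep/2$, and put $\ep(t)=\ep-\theta(1+t)$. The sets
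\[
A=\{u\ge\theta,\ \tilde v\le u+\ep(t)\},\qquad \tilde A=\{\tilde u\ge\theta,\ v\le\tilde u+\ep(t)\}
\]
are compact and do not meet $\{t=0\}$. As $\theta$ is arbitrarily small, it suffices to prove that both are empty.

Otherwise let $t^*>0$ be the first time at which one of them is met. The two cases are symmetric, so suppose it is $A$.
Let $\hat u=u$ on $\{u\ge\theta\}$ and $\hat u=-\infty$ elsewhere.
The function $\hat u-\tilde v+\ep(t)$ is negative for $t<t^*$.
Hence its maximum over $\{t\le t^*\}$ is attained at a point $z\in A$ with time $t^*$. Put $s=u(z)\ge\theta$.

We claim that $\tilde v(z)>0$. By (S3), some sequence $z_n$ with $u(z_n)\ge s$ approaches $z$ from the past.
These points are not in $A$, so $\tilde v(z_n)\ge s+\ep/2$.
If $\tilde u(z)<s+\ep/2$, the claim follows from (S4).
Suppose instead that $\tilde u(z)\ge s+\ep/2$.
By (S3), some sequence $z_n'$ with $\tilde u(z'_n)\ge s+\ep/2$ approaches $z$ from the past.
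These points are not in $\tilde A$, so $v(z_n')\ge s+\ep>u(z)$.
Then (S4) gives $v(z)>0$, contradicting $uv=0$. This proves the claim.

By lower semicontinuity, $\tilde v$ is positive near $z$, so it is a supersolution for $H^+_{\de'}$ there.
Next, $\hat u$ is a subsolution for $H^+_\de$. Indeed, for $K\ge1$ the inequality $e^{Ka}-1\ge K(e^a-1)$ gives
$H^\pm(x,Kp)\ge KH^\pm(x,p)$. The functions $\chi_n(a)=a-n(\theta-a)_+^2$ have $\chi_n'\ge1$,
so each $\chi_n(u)$ is a subsolution on $\{u>0\}$.
They decrease to $\hat u$, which is therefore a subsolution by the usual stability of viscosity inequalities.

Thus $\hat u-\tilde v-\theta t$ has a maximum at $z$ relative to $\{t\le t^*\}$, which contradicts Lemma \ref{lemdouble}.
\end{proof}

\subsection{Limits of solutions of the Shapley equation}

\begin{lemma}
\label{lemlimit}
Let $F=F_N$ be functions on $[0,T]\times\Si_N$, Lipschitz in $t$, with $|F|\le e^{C_0N}$.
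Suppose that the upper left Dini derivative of $F$ in $t$ is at most $\LC_\de F+1$.

(i) The functions
\[
u=\limsup{}^*\,N^{-1}\log\max(F,1),\qquad v=\liminf{}_*\,N^{-1}\log\max(-F,1)
\]
form a two-phase subsolution for $(H^+_\de,H^-_\de)$.

(ii) If $F$ solves \eqref{eqevol} and $M>0$, then $f=\min(M,\limsup^*F)$ satisfies
$\pa_tf\le H^0_\de(x,\nabla f)$ outside the closure of $\{u>0\}$. Hence $(u,v,f)$ is a profile.
\end{lemma}

\begin{proof}
(i) Property (S1) is clear. Let $u-\phi$ have a strict local maximum at $z=(t,x)$, with $t>0$ and $u(z)>0$.
Along a subsequence, a function $e^{N(\phi+c_N)}$ touches $F$ from above at points $z_N\to z$, where $F(z_N)$ is exponentially large.
By monotonicity of $\Psi_\de$,
\[
NF(z_N)\,\pa_t\phi(z_N)\le NF(z_N)\,[H^+_\de(x,\nabla\phi(z))+o(1)]+2 .
\]
This gives the first inequality in (S2). The second is obtained in the same way from $-e^{N(\phi+c_N)}$.

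By \eqref{eqlin}, we have $\pa_tF\le\sum\rho_{ij}(t,x)(DF)_{ij}+2$ almost everywhere, with $\rho_{ij}\in[\rho_*,\rho^*]$.
So for each starting point $(t,x)$ there is a chain $Y$ as in Lemma \ref{lemchain}, with $Y_0=x$, such that
\begin{equation}
\label{eqsubm}
F(t-s,Y_s)+2s \quad\text{is a submartingale in } s.
\end{equation}

To prove (S3), let $u(z)>0$, take a small $\tau>0$, and put $\La=\frac12\log(1/\tau)$.
Apply \eqref{eqsubm} from points realizing the upper limit at $z$ down to the time $t-\tau$.
The set $\Si_N$ has polynomially many points, so \eqref{equp} gives
\[
u(z)\le\max_y\big[u(t-\tau,y)-(\La|y-x|-C\sqrt\tau)_+\big].
\]
A maximizer $y_\tau$ satisfies $u(t-\tau,y_\tau)\ge u(z)$ and
\[
\La|y_\tau-x|\le C\sqrt\tau+u(t-\tau,y_\tau)-u(z).
\]
The right side is bounded, so $y_\tau\to x$ as $\tau\to0$. By upper semicontinuity the right side then tends to zero, which proves (S3).

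To prove (S4), take $\ep>0$ with $s-3\ep>u(z)$. For large $N$ we have $F\le e^{N(s-3\ep)}$ in a fixed neighborhood of $z$.
Fix $z_n=(t_n,y_n)$ well inside it and so late in the sequence that
\[
C(t-t_n)+|y_n-x|\log\frac{d}{\rho_*(t-t_n)}<\ep,
\]
with $C$ from \eqref{eqlow}. At lattice points tending to $y_n$ we have $F(t_n,\cdot)\le-e^{N(s-\ep)}$ for large $N$.
Start \eqref{eqsubm} from any point $z'$ close enough to $z$,
and stop at the time $t_n$ or on leaving a slightly smaller neighborhood.
By \eqref{eqlow}, the chain ends at the chosen lattice point at time $t_n$ with probability at least $e^{-N\ep}$. Therefore
\[
F(z')\le2T+e^{N(s-3\ep)}-e^{N(s-2\ep)} .
\]
This gives $v(z)\ge s-2\ep$, and (S4) follows.

(ii) On a compact neighborhood where $u=0$ we have $F\le e^{N\ka_N^2}$ for some $\ka_N\to0$ with $\ka_N\ge N^{-1/2}$. Put
\[
\Xi(a)=a\quad(a\le M),\qquad \Xi(a)=M+\frac{e^{\ka_NN(a-M)}-1}{\ka_NN}\quad(a>M).
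\]
On this neighborhood $\Xi^{-1}(F)\le M+o(1)$, so $f=\limsup^*\Xi^{-1}(F)$.
Let $f-\phi$ have a strict local maximum at $z=(t,x)$, $t>0$, and put $p=\nabla\phi(z)$.
Along a subsequence, a function $\Xi(\phi+c_N)$ touches $F$ from above at points $(t_N,y_N)\to z$.
Let $K\ge1$ be the value of $\Xi'$ there. As $\log\Xi'$ has Lipschitz constant $\ka_NN=o(N)$, we get
\[
K\,\pa_t\phi(t_N,y_N)\le\Psi_\de\big(y_N,K(x_i(p_j-p_i)+o(1))\big)\le K\,[H^0_\de(x,p)+o(1)],
\]
where the last step uses \eqref{eqhom}. Dividing by $K$ completes the proof.
\end{proof}

\section{From finite populations to ladders and back}
\label{secladders}

\subsection{Extracting a ladder from the discounted values}

\begin{theorem}
\label{thextract}
Assume \eqref{eqA} and \eqref{eqscale}. If $\de<\de'$, then for the discounted payoff
\[
\limsup_NV_{N,\de}(\TC_N,x_N)\le\Ga_{\de'}(\ga,x^0).
\]
\end{theorem}

\begin{proof}
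Put $\la=1/\TC_N$ and $V=V_{N,\de}(\TC_N,\cdot)$, so that $\LC_\de(V/\la)=V$ and $0\le V\le1$.
Pass to a subsequence along which $V(x_N)$ tends to its upper limit $g$.
Fix $\ep\in(0,1/2)$ and $\de_1\in(\de,\de')$.
Choose $\eta\in(0,1)$ that serves in Lemma \ref{lemtrack} for $\ep$ and for both pairs $(\de,\de_1)$ and $(\de_1,\de')$.

\medskip
\emph{Step 1. Raising the penalty for a loss of value.}
For large $N$ we construct a function $G$ on $\Si_N$ and a number $\be\ge0$ such that
\begin{equation}
\label{eqG}
|G|\le e^{C_0N},\qquad G(x_N)\ge0,\qquad \LC_{\de_1}G\ge g-4\ep+\be G .
\end{equation}
If $\ga=\infty$, we will have $\be=0$. If $\ga<\infty$, we will have
\begin{equation}
\label{eqG2}
G\le2/\la,\qquad \limsup N^{-1}\log\be<-\ga .
\end{equation}

For $\ga=\infty$ take $G=(V-\min V)/\la$. Lemma \ref{lemspeed}(i) gives $G\le e^{CN}$, so $V\to g$ uniformly and \eqref{eqG} holds.

Let $\ga<\infty$. Cover $\Si$ by $m_0$ sets of diameter at most $\eta/4$, put $\ep'=\ep/(3m_0+1)$, and define
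\[
W(x)=\max_{y\in\Si_N}\Big[V(y)-\ep'|x-y|-\frac4\eta\Big(|x-y|-\frac\eta2\Big)_+\Big].
\]
This function is Lipschitz uniformly in $N$. Choose a maximizer $y(x)$. Then $|x-y(x)|\le\eta$ and $V(x)\le W(x)\le V(y(x))$.
Lemma \ref{lemtrack} gives
\begin{equation}
\label{eqW}
\LC_{\de_1}(W/\la)(x)\ge W(x)-\ep+\rho_*\ep'|x-y(x)|/\la .
\end{equation}

Call $x$ critical if $|x-y(x)|\le\eta/4$. If $x,x'$ are critical and $|y(x)-y(x')|\le\eta/4$, then
$W(x)\ge V(y(x'))-\ep'\ge W(x')-\ep'$.
So the values of $W$ at critical points lie in $m_0$ intervals of length $\ep'$.
Divide $[g-2\ep,g-\ep]$ into $3m_0+1$ closed intervals of length $\ep'$.
One of them, say $I=[s_0-\ep'/2,s_0+\ep'/2]$, contains no such value.
By \eqref{eqW} and $\la\to0$, for large $N$,
\begin{equation}
\label{eqdrift}
\Psi^\infty_{\de_1}(x,DW(x))\ge c_0:=\rho_*\ep'\eta/8\qquad\text{whenever } W(x)\in I .
\end{equation}

For a small fixed $\ka>0$ put
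\[
\Theta(s)=s-s_0\quad(s\ge s_0),\qquad \Theta(s)=\frac{1-e^{\ka N(s_0-s)}}{\ka N}\quad(s<s_0),
\]
\[
G=\la^{-1}\Theta\big(\max(W,s_0-\ep'/2)\big),\qquad \be=\la/|\Theta(s_0-\ep'/2)| .
\]
Then \eqref{eqG2} and the first two parts of \eqref{eqG} hold, and $\be G\le\ep$ for large $N$.
To check the last part of \eqref{eqG}, consider three cases.

If $W(x)$ lies above $I$, then $DG(x)=DW(x)/\la$, and \eqref{eqW} gives $\LC_{\de_1}G(x)\ge g-3\ep$.

If $W(x)\in I$, we use $D\Theta(W)=\Theta'(W)[DW+O(\ka)]$ and $\Theta'\ge1$.
For $\ka$ small enough, \eqref{eqdrift} and monotonicity give $\LC_{\de_1}G(x)\ge c_0/(2\la)\to\infty$.

If $W(x)$ lies below $I$, then $x$ minimizes $G$ and $\be G(x)=-1$. Hence $\LC_{\de_1}G(x)\ge0\ge g+\be G(x)$.

\medskip
\emph{Step 2. Reduction to finitely many values.}
Cover $\Si$ by finitely many nonempty open sets $O_l$ of diameter at most $\eta/2$, and put
\[
h_l=\max\{G(y):\ \dist(y,O_l)\le\eta/2\}.
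\]
Let $F$ solve $\pa_tF=\LC_{\de'}F$ with $F(0,x)=\min\{h_l:x\in O_l\}$.
Then $F(0,x)\ge G(y)$ whenever $|x-y|\le\eta/2$. Define
\[
P(t,n)=2e^{C_0N}\,\P\big({\rm Bin}(n,e^{-\rho_*t})>\eta N/2\big),\qquad 0\le n\le N.
\]
This function is nondecreasing in $n$ and solves the backward equation of a pure death process,
$\pa_tP(t,n)=\rho_*n[P(t,n-1)-P(t,n)]$.
Moreover $P(t,n)\le2e^{C_0N}2^Ne^{-\rho_*t\eta N/2}$. So we can fix $T$, independent of $N$, with $P(T,\cdot)\to0$ uniformly.

By \eqref{eqG}, \eqref{eqhom} and $\be\to0$, the function $G_t=e^{\be t}G+(g-5\ep)t$
satisfies $\pa_tG_t\le\LC_{\de_1}G_t$ on $[0,T]$ for large $N$. The Lipschitz function
\[
M(t)=\max_{|x-y|\le\eta}\big[G_t(y)-F(t,x)-P(t,N|x-y|)\big]
\]
has $M(0)\le0$, and Lemma \ref{lemtrack} at a maximizing pair gives $M'\le\ep$ almost everywhere.
Taking for $y$ the point where $h_k$ is attained, we conclude that
\begin{equation}
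\label{eqperiod}
F(T,x)\ge e^{\be T}h_k+(g-6\ep)T-o(1),\qquad x\in O_k\cap\Si_N .
\end{equation}

\medskip
\emph{Step 3. The ladder.}
Pass to a further subsequence and renumber the sets so that $h_1\ge h_2\ge\dots$ for all $N$ and all limits below exist.
The indices $l$ with $\lim N^{-1}\log(1+|h_l|)\le\ga$ form an initial segment $1,\dots,m$.
It contains every $l$ with $x^0\in O_l$, because for these $h_l\ge G(x_N)\ge0$.
Merge the remaining sets into one set $O_{m+1}$, keeping the largest of their values, $h_{m+1}$. Define
\[
w_k=\lim N^{-1}\log(1+h_k-h_{k+1}),\qquad a_k-a_{k+1}=\min\big(T,\lim(h_k-h_{k+1})\big).
\]
If no sets remain, put $O_{m+1}=\emptyset$, $w_m=0$ and $a_{m+1}=a_m$. This ladder is adapted to $(\ga,x^0)$.

For $k\le m$, let $(u,v,f)$ be the profile that Lemma \ref{lemlimit} attaches to $F-h_k$, with $M=T$.
If $x\in O_l$, Lemma \ref{lemspeed}(ii) gives $F-h_k\le h_l-h_k+t+e^{-N}$ near $(0,x)$, which implies \eqref{eqinit}.
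Also $\be h_k\to0$, by \eqref{eqG2} or because $\be=0$. So \eqref{eqperiod} implies \eqref{eqterm} with $g-6\ep$ in place of $g$.
Thus $\Ga_{\de'}\ge g-6\ep$, and $\ep$ is arbitrary.
\end{proof}

\subsection{Building strategies from a ladder}

\begin{theorem}
\label{threalize}
Assume \eqref{eqA} and \eqref{eqscale}. Let $\de<\de'$ and $g_0<\Ga_\de(\ga,x^0)$.
In the game with parameter $\de'$, principal I has time-periodic Markov strategies under which
$\P(J_N\ge g_0)\to1$ for both payoffs \eqref{eqpay}, uniformly over the strategies of II.
\end{theorem}

\begin{proof}
We may assume $g_0>0$. Take $g>g'>g_0$ and an adapted ladder supporting $g$ for $\de$.
Choose compact sets $Q_l\subset O_l$ that still cover $\Si$, with $x^0$ interior to one of $Q_1,\dots,Q_m$.
Fix $\de_1\in(\de,\de')$. Take $\eta$ so small that Lemma \ref{lemtrack} holds for $(\de_1,\de')$ with $\ep=1$,
and that the closed $4\eta$-neighborhood of each $Q_l$ lies in $O_l$.

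For $\al>0$ define numbers $h_1>\dots>h_{m+1}$ by
\begin{equation}
\label{eqgaps}
h_m=0,\qquad h_l-h_{l+1}=a_l-a_{l+1}+e^{N(w_l-l\al)} .
\end{equation}
The terms $l\al$ make losses slightly less important than gains, as seen from every rank at once.
Let $\hat h(x)=h_l$, where $l$ is the least index with $x\in Q_l$.
Choose $\tau>0$, independent of $\al$ and $N$, so small that $gT>g'(T+\tau)$
and that Lemma \ref{lemspeed}(ii) applies with radius $2\eta$ to all the initial data $\hat h-h_k$.

Fix $k\le m$ and the corresponding profile $(u,v,f)$.
Let $F$ solve $\pa_tF=\LC_{\de'}F$ for $t\ge-\tau$, with $F(-\tau,\cdot)=\hat h-h_k$.

\medskip
\emph{Step 1. The exponential phases.}
For $t\in[0,T]$ put
\[
F^\flat(t,y)=\min\{F(t+s,x):\ |s|\le\tau,\ |x-y|\le\eta\}.
\]
Apply Lemma \ref{lemtrack} with zero penalty at a minimizing pair $(s,x)$.
It shows that the lower left Dini derivative of $F^\flat$ is at least $\LC_{\de_1}F^\flat-1$.
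So Lemma \ref{lemlimit}(i) applies to $t-F^\flat$ in the exchanged game.
For fixed $\al$ it gives a two-phase subsolution $(\tilde u,\tilde v)$ for $(H^-_{\de_1},H^+_{\de_1})$.
Here $\tilde u$ is the upper exponent of the negative part of $F^\flat$, and $\tilde v$ is the lower exponent of its positive part.

Given $x$, let $l$ be the largest index with $x\in O_l$. Then $\hat h\ge h_l$ within distance $4\eta$ of $x$.
By Lemma \ref{lemspeed}(ii),
\begin{equation}
\label{eqstart}
F\ge F^\flat\ge h_l-h_k-e^{-N}\qquad\text{near }(0,x).
\end{equation}
Put $c=(k-\frac12)\al$. If $u(0,x)>c$, then $l<k$ by \eqref{eqinit}, and \eqref{eqgaps}, \eqref{eqstart} give
\[
\tilde v(0,x)\ge w_{lk}-(k-1)\al\ge u(0,x)-c+\al/2 .
\]
If $\tilde u(0,x)>0$, then $l>k$ and
\[
\tilde u(0,x)\le w_{kl}-k\al\le v(0,x)-c-\al/2 .
\]
The pair $((u-c)_+,(v-c)_+)$ again satisfies (S1)--(S4).
Theorem \ref{thcomp} therefore yields $\tilde v\ge u-m\al$ and $\tilde u\le v$ on $\Om$.

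The sets $\{u\ge(m+2)\al\}$ and $\{v=0\}$ are compact.
Hence, for all large $N$, all $(t,x)\in\Om$, all $|s|\le\tau$ and all $y\in\Si_N$ with $|y-x|\le\eta/2$,
\begin{equation}
\label{eqphases}
\begin{aligned}
F(t+s,y)&\ge e^{N\al} &&\text{if } u(t,x)\ge(m+2)\al,\\
F(t+s,y)&\ge-e^{N\al} &&\text{if } v(t,x)=0 .
\end{aligned}
\end{equation}

From now on let $\al=\al_N\to0$ so slowly that \eqref{eqphases} holds for all $k\le m$ and all large $N$.
We also require $\al_N\ge N^{-1/2}$ and, if $\ga<\infty$, $\al_N\ge2|N^{-1}\log\TC_N-\ga|$.
Then $F\to\infty$ near each point of the closure of $\{u>0\}$, and $F\ge-e^{o(N)}$ near each point of $\{v=0\}$.

\medskip
\emph{Step 2. The bounded phase.}
Put $\tilde f=\max(\liminf_*F,\ t-T-1)$. We claim that $f\le\tilde f$ on $\Om$.

At $t=0$ use \eqref{eqstart}. If $w_{kl}>0$, then $v(0,x)>0$ and $f(0,x)=-\infty$.
If $w_{kl}=0$, then $\liminf(h_l-h_k)\ge a_l-a_k\ge f(0,x)$.

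So if the claim fails, then for small $\theta>0$ the function $f-\tilde f-\theta t$ has a positive maximum at a point $z$ with $t>0$.
Both $f(z)$ and $\tilde f(z)$ are finite.
Since $\tilde f(z)<\infty$, Step 1 shows that $z$ is outside the closure of $\{u>0\}$. Thus $f$ is a subsolution for $H^0_\de$ near $z$.
Since $f(z)>-\infty$, we have $v(z)=0$, and so $F\ge-e^{o(N)}$ near $z$.
Lemma \ref{lemlimit}(ii), applied to $t-F$ in the exchanged game with $M=T+1$, shows that $\tilde f$ is a supersolution for $H^0_{\de'}$ near $z$.
This contradicts Lemma \ref{lemdouble} and proves the claim.

By \eqref{eqterm}, $\liminf_*F(T,x)\ge gT$ on the compact set $Q_k$. Put $T'=T+\tau$. For large $N$ we obtain
\begin{equation}
\label{eqone}
F(T,x)\ge g'T',\qquad x\in Q_k\cap\Si_N .
\end{equation}

\medskip
\emph{Step 3. Repeating the period.}
On each interval $[nT',(n+1)T']$ let I play optimally in the game of duration $T'$ with terminal payoff $\hat h$.
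Let $X$ be the resulting process against any strategy of II.
Call the points of $Q_1\cup\dots\cup Q_m$ safe.
At safe points $0\le\hat h\le h_1$. At all other points $\hat h=-L$, where $L=-h_{m+1}$.
Let $\nu$ be the first $n$ for which $X_{nT'}$ is not safe. By \eqref{eqone}, the sequence
\[
\hat h(X_{nT'})+\int_0^{nT'}(B-g')\,dt,
\]
stopped at $\nu$, is a submartingale. Hence, from any safe starting point,
\begin{equation}
\label{eqblocks}
\P(\nu\le n)\le\frac{h_1+nT'}{L},\qquad
\E\int_0^{nT'}B\,dt\ge g'nT'\,\P(\nu>n)-h_1 .
\end{equation}
The ladder is adapted, so the choice of $\al_N$ gives $h_1=o(\TC_N)$. Also, either $\TC_N=o(L)$ or all points are safe.

Divide time into blocks whose length $s_N$ is a multiple of $T'$, with $h_1=o(s_N)$ and $s_N=o(\TC_N)$. Fix $K\ge1$.
The point $x_N$ is safe for large $N$. By \eqref{eqblocks}, with probability tending to one all blocks before the time $K\TC_N$ start at safe points.
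On a block starting at a safe point, the average of $B$ has conditional mean at least $g'-o(1)$.

Up to an error $o(1)$, the payoff $J_N$ is a weighted mean of the block averages, with weights $O(s_N/\TC_N)$.
The deviations of these averages from their conditional means are bounded martingale differences,
so their weighted sum has variance $o(1)$.
Thus $J_N\ge g'(1-e^{-K})-o(1)$ in probability, uniformly over the strategies of II. It remains to take $K$ large.
\end{proof}

\section{Appendix}

\subsection{Notations and properties of the generator}

For $x,y\in\Si$ we write $|x-y|=\sum_i(x_i-y_i)_+$.
On $\Si_N$ the number $N|x-y|$ is the least number of switches leading from $x$ to $y$.
The letter $C$ denotes constants independent of $N$.

For functions $F_N$ on $[0,T]\times\Si_N$, the half-relaxed limit $\limsup^*F_N(z)$ is the supremum of $\limsup F_N(z_N)$ over all $z_N\to z$,
and $\liminf_*$ is defined symmetrically.
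An upper semicontinuous $u$ satisfies $\pa_tu\le H(x,\nabla u)$ at $z=(t,x)$, where $t>0$ and $u(z)$ is finite,
if $\pa_t\phi(z)\le H(x,\nabla\phi(z))$ for every $\phi\in C^1$ such that $u-\phi$ has a local maximum at $z$ relative to $\Om$.
Supersolutions are defined symmetrically. The time $T$ and the boundary of $\Si$ are included.
We use the standard fact that a strict local extremum for a half-relaxed limit is approached, along a subsequence,
by local extrema for the approximating functions, with convergence of the values; see \cite{BS} and \cite[Section 6]{CIL}.

In each argument the parameter $\de$ ranges over a compact subinterval of $(-\mu,\mu)$.
Choose $0<\rho_*\le1$ and $\rho^*$ so that all numbers $r_{ij}\pm\de$ lie in $[\rho_*,\rho^*]$. Then
\begin{equation}
\label{eqlin}
\Psi_\de(x,Z)-\Psi_\de(x,Z')=\sum_{i\ne j}\rho_{ij}(Z_{ij}-Z'_{ij})\quad\text{for some }\rho_{ij}\in[\rho_*,\rho^*].
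\end{equation}
Indeed, the left side lies between the minimum and the maximum of the right side over this cube.
A convex combination of the two extremal vertices gives a measurable choice of $\rho$.
In particular, $\Psi_\de$ is monotone in $Z$.
From \eqref{eqA} we also obtain, for a modulus of continuity $\om$ and all $K\ge1$,
\begin{gather}
\label{eqcont}
|\Psi_\de(x,Z)-\Psi_\de(y,Z)|\le\om(|x-y|)(1+\|Z\|),\\
\label{eqhom}
K\Psi_\de(x,Z)-(K-1)\le\Psi_\de(x,KZ)\le K\Psi_\de(x,Z).
\end{gather}
The function $\Psi^\infty_\de$ is positively homogeneous in $Z$ and satisfies \eqref{eqlin}, \eqref{eqcont} and $0\le\Psi_\de-\Psi^\infty_\de\le1$.

\subsection{Chains with bounded individual rates}

\begin{lemma}
\label{lemchain}
Let $Y$ be a Markov chain on $\Si_N$ that starts at $x$ and jumps by $(e_j-e_i)/N$ at rate $Ny_i\rho_{ij}(t,y)$,
where $\rho_{ij}\in[\rho_*,\rho^*]$. For $t\le1$, $\La>0$, $s\ge0$ and $y\in\Si_N$,
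\begin{gather}
\label{equp}
\P\Big(\max_{t'\le t}|Y_{t'}-x|\ge s\Big)\le\exp\{-N(\La s-Cte^\La)_+\},\\
\label{eqlow}
\P\Big(Y_t=y,\ \max_{t'\le t}|Y_{t'}-x|\le|y-x|\Big)\ge e^{-CNt}(\rho_*t/d)^{N|x-y|}.
\end{gather}
\end{lemma}

\begin{proof}
The number of jumps is dominated by a Poisson variable of mean $CNt$, which gives \eqref{equp}.
For \eqref{eqlow}, fix a shortest sequence of $n=N|x-y|$ switches leading from $x$ to $y$.
If it removes $n_i$ players from strategy $i$, the product of its rates is at least $\rho_*^n\prod_in_i!\ge(\rho_*/d)^n\,n!$.
The probability of making exactly these switches before time $t$ is at least this number times $e^{-CNt}t^n/n!$.
\end{proof}

\begin{lemma}
\label{lemspeed}
(i) If $\la h=\LC_\de h$ with $\la>0$, then $\max h-\min h\le e^{CN}$, where $C$ does not depend on $\la$.

(ii) Given $C_0$ and a radius $\eta>0$, the following holds for all small $\tau>0$ and all large $N$.
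If $F$ solves \eqref{eqevol} and $|F(0,\cdot)|\le e^{C_0N}$, then for $t\le3\tau$ and $|y-x|\le\eta$,
\[
\min_{|y'-x|\le2\eta}F(0,y')-e^{-N}\le F(t,y)\le\max_{|y'-x|\le2\eta}F(0,y')+t+e^{-N}.
\]
\end{lemma}

\begin{proof}
Use \eqref{eqlin} with $Z'=0$, noting that $0\le\Psi_\de(x,0)\le1$.

(i) Since $\la h\le1$, there is a chain $Y$ as above with $\E h(Y_1)\le h(Y_0)+1$.
Start it at a minimum point of $h$ and apply \eqref{eqlow} to a maximum point.

(ii) There is a chain starting at $y$ with $0\le F(t,y)-\E F(0,Y_t)\le t$.
Apply \eqref{equp} with $s=\eta$ and $\La=(C_0+3)/\eta$, and take $\tau$ with $3C\tau e^\La\le1$.
\end{proof}

\subsection{Following a guide}

\begin{lemma}
\label{lemtrack}
Given $\de<\de'$ and $\ep>0$, the following holds for all small $\eta>0$.
Let $F,F'$ be functions on $\Si_N$, and let $P$ be a nondecreasing function on $\{0,1,\dots,N\}$.
Suppose that $F(y)-F'(x)-P(N|x-y|)$ attains its maximum over $\{|x-y|\le\eta\}$ at $(x,y)$, and put $n=N|x-y|$. Then
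\[
\LC_{\de'}F'(x)\ge\LC_\de F(y)-\ep+\rho_*n[P(n)-P(n-1)],
\]
the last term being zero if $n=0$.
\end{lemma}

\begin{proof}
Let $\om(\eta)\le\min(\ep,\de'-\de)$. By \eqref{eqcont}, $\Psi_{\de'}(x,Z)\ge\Psi_\de(y,Z)-\ep$ for all $Z$. So by \eqref{eqlin},
\[
\LC_{\de'}F'(x)-\LC_\de F(y)+\ep\ge\sum\rho_{ij}\big[(DF'(x))_{ij}-(DF(y))_{ij}\big].
\]
The right side is the drift of $F'(x)-F(y)$ for two populations with the same individual rates $\rho_{ij}$.
Couple them by matching $N-n$ pairs of players with equal strategies.
Matched players switch together, and the others switch independently.

No jump of the coupled process increases the distance.
Each of the $n$ unmatched players of the first population decreases it by $1/N$ at rate at least $\rho_*$,
by moving to a strategy $j$ with $x_j<y_j$.
Thus the drift of $P(N|x-y|)$ is at most $-\rho_*n[P(n)-P(n-1)]$.
The drift of the maximized function at its maximum point is nonpositive, and the assertion follows.
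\end{proof}

\subsection{Doubling of variables on the simplex}

\begin{lemma}
\label{lemdouble}
Let $\de<\de'$, and let $(H,H')$ be one of the pairs $(H^+_\de,H^+_{\de'})$, $(H^-_{\de'},H^-_\de)$, $(H^0_\de,H^0_{\de'})$.
Near a point $z^*=(t^*,x^*)$ with $t^*>0$, let $U<\infty$ be an upper semicontinuous subsolution for $H$,
and $U'>-\infty$ a lower semicontinuous supersolution for $H'$, both finite at $z^*$.
Then for $\theta>0$ the function $U-U'-\theta t$ cannot have a local maximum at $z^*$ relative to $\{t\le t^*\}$.
\end{lemma}

\begin{proof}
Suppose it does. Over a small compact neighborhood of $(z^*,z^*)$, maximize
\[
U(t,x)-U'(s,y)-\theta t-\|(t,x)-z^*\|_2^2-n\Big[(t-s)^2+(t-t^*)_+^2+\sum_i(y_i-x_i)_+^2\Big].
\]
As $n\to\infty$, the maximizers converge to $(z^*,z^*)$ and the last term tends to zero, as usual \cite[Section 3]{CIL}.
In particular, $n|x-y|^2\to0$. With $p_i=-2n(y_i-x_i)_+$, the two viscosity inequalities give
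\begin{equation}
\label{eqdouble}
\theta\le H(x,p+o(1))-H'(y,p)+o(1).
\end{equation}

Let $\psi(a)=e^a-1$ for the first two pairs and $\psi(a)=a$ for the third. Put $Z_{ij}=y_i\psi(p_j-p_i)$.
If $p_j>p_i$, then $p_i<0$, so $x_i<y_i$ and $0\le x_i\psi(p_j-p_i)\le Z_{ij}$.
If $p_j\le p_i$, then $|x_i\psi(p_j-p_i)-Z_{ij}|\le2n|x-y|^2\to0$. In both cases
\[
x_i\psi(p_j-p_i+o(1))\le Z_{ij}+o(1)(1+\|Z\|).
\]
By \eqref{eqlin} and \eqref{eqcont}, $H(x,p+o(1))\le H(y,p)+o(1)(1+\|Z\|)$.
On the other hand, $H'(y,p)=H(y,p)+(\de'-\de)\|Z\|$.
So \eqref{eqdouble} gives $\theta\le o(1)$, a contradiction.
\end{proof}

\end{document}
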